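# THE OPTIMAL ORDER OF CONVERGENCE PER SUBGRADIENT FOR HÖLDER SEMISMOOTH FUNCTIONS WITH WEAK SHARP MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic number of value and subgradient evaluations needed to minimize a locally Lipschitz function on $\mathbb R^n$ that has weak sharp global minima, is uniformly Lipschitz near them, and is semismooth at each of them with exponent $q>1$. One deterministic algorithm without parameters reaches accuracy $\varepsilon$ within $(d+1+o(1))\log_q\log(1/\varepsilon)$ evaluations, where $d\le n$ is the largest dimension of the subdifferential at a minimizer. For $d\ge1$, no algorithm, even a randomized one, has a smaller leading constant on this class. If the optimal value is known, the optimal constant is $d$. The bounds hold as $\varepsilon\to0$ for each fixed function. We apply them to convex composite functions and to vector optimization.

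**Keywords.** Convex composite function; Oracle complexity; Semismoothness; Vector optimization; Weak sharp minimum.

## 1. INTRODUCTION

Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with minimal value $h^*$ and a nonempty set $C$ of global minimizers. Put $\varphi:=h-h^*$. We use the weak sharp minima of Burke and Ferris [1] in the following form.

**(W)** There are $a\in\,]0,1]$, $\tau>0$ and $L\ge1$ such that
$$\varphi(x)\ge a\min\{\operatorname{dist}(x,C),\tau\}\quad\text{for all }x\in\mathbb R^n,$$
and $h$ is $L$-Lipschitz on $U:=\{x\mid \operatorname{dist}(x,C)<\tau\}$.

By compactness, (W) holds if $h$ has bounded sublevel sets and $\varphi$ dominates a positive multiple of $\operatorname{dist}(\cdot,C)$ near each minimizer. Hamann [2] gave first-order conditions for such growth when $C$ is convex and $h=g\circ f$, with $g$ convex and $f$ smooth. His motivation was the Gauss–Newton method [3], which needs access to $g$ and to the whole derivative of $f$.

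We ask how fast weak sharp minima can be found without this access. An *oracle call* at $x$ returns only $h(x)$ and one element of the Clarke subdifferential $\partial h(x)$. We denote by $N(\varepsilon)$ the number of calls up to and including the first call at a point with $\varphi\le\varepsilon$. The relevant smoothness property goes back to [4, 5].

**Definition.** The function $h$ is *semismooth at $x^*$ with exponent $q>1$* if there is $M>0$ such that
$$|h(y)+\langle v,x^*-y\rangle-h(x^*)|\le M\|y-x^*\|^q\quad\text{for all }y\text{ near }x^*,\ v\in\partial h(y).\tag{1.1}$$
It is *Hölder semismooth* at $x^*$ if this holds for some $q>1$.

Locally Lipschitz semialgebraic functions are Hölder semismooth everywhere [6]. Convex composite functions are treated in Proposition 2.1.

The closest earlier result is due to Charisopoulos and Davis [7] and is recalled as Theorem 2.1. Their method needs the exact value $h^*$, and they ask whether a parameter-free variant exists. They also require (1.1) uniformly over nearby minimizers, which fails in simple cases. For example,
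$$h(p_1,p_2):=\max\{p_1,-p_1,-p_2\}$$
satisfies (W) with $C=\{0\}\times\mathbb R_+$ and is semismooth everywhere with every exponent. Yet the left side of (1.1) equals $t$ for $y=(0,-t)$ and $x^*=(0,t)$.

In Section 2, we prove that $(d+1+o(1))\log_q\log(1/\varepsilon)$ calls suffice under (W) and pointwise semismoothness, where $d$ is the dimension of the subdifferential at the minimizer found. The algorithm needs no starting point and knows none of $h^*,a,L,q,d$. Neither $h$ nor $C$ has to be convex. We also prove a matching lower bound for every $1\le d\le n$ and $q>1$. Thus the optimal order of convergence per call on this class is
$$q^{1/(d+1)}\ \text{ if }h^*\text{ is unknown},\qquad q^{1/d}\ \text{ if }h^*\text{ is known}.$$
For Clarke subgradients and under (W), this answers the question of [7] at the level of asymptotic oracle counts. The algorithm uses grid searches, so its lower-order terms grow at least exponentially with $n$. It is not proposed as a numerical method. Section 3 contains an application in vector optimization.

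Our basic step intersects successive cutting planes, an idea taken from [7]. The test for affine independence and the number $1+\dim\partial h$ occur in the bundle Newton method of Lewis and Wylie [8], which uses Hessians. Gebken and Ulbrich [9] obtain superlinear convergence from higher-order cutting-plane models. The classical lower bounds of [10] allow the hard function to depend on $\varepsilon$, whereas ours use one function for all $\varepsilon$. We construct it by nested perturbations, in the tradition of [11, 12]. The main new ingredient is a restart rule that forces the eventual limit of the algorithm to lie close to the points at which it has failed. This makes uniformity in (1.1) unnecessary.

Throughout, Euclidean norms and exact real arithmetic are used. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$, and $\dim$ is the affine dimension. An *algorithm* chooses each query as a Borel function of the previous answers and, if it is randomized, of an independent random seed. Answers are stored, so no point is queried twice. From [13] we use the upper semicontinuity of $\partial h$, the chain rule, and Lebourg's mean value theorem: $h(y)-h(y')=\langle v,y-y'\rangle$ for some $w\in[y,y']$ and $v\in\partial h(w)$.

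## 2. THE COMPLEXITY OF FINDING WEAK SHARP MINIMA

We give a sufficient and then a necessary number of oracle calls. For comparison, here is [7, Corollary 2.3] in the case of Clarke subgradients. It is not used in our proofs.

**Theorem 2.1.** *Let $\bar x\in C$ and $a>0$. Suppose that $\varphi\ge a\operatorname{dist}(\cdot,C)$ near $\bar x$, and that (1.1) holds with fixed $M$ and $q$ for all $y$ and all $x^*\in C$ in a neighborhood of $\bar x$. Then the method SuperPolyak, supplied with $h^*$ and started close enough to $\bar x$, satisfies $N(\varepsilon)\le n\log_q\log(1/\varepsilon)+O(1)$.*

Our main result is the following.

**Theorem 2.2.** *For every $n$, there is a deterministic algorithm with the following property. Let $h$ satisfy (W) and be Hölder semismooth at every point of $C$. Then there is $x^*\in C$ such that, for $d:=\dim\partial h(x^*)$ and every exponent $q$ of semismoothness at $x^*$,*
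$$N(\varepsilon)\le(d+1)\log_q\log\frac1\varepsilon+O\Big(\big(\log\log\tfrac1\varepsilon\big)^{4/5}\Big)\quad\text{as }\varepsilon\to0.\tag{2.1}$$
*The point $x^*$ and the implied constant may depend on $h$ and on the subgradients returned. For a variant that is supplied with $h^*$, the same holds with $d$ in place of $d+1$.*

The algorithm is built from three procedures. For an integer $\kappa\ge1$, put
$$\gamma:=\frac1{12\kappa},\qquad\theta:=1+\frac2\kappa,\qquad\Lambda:=2(7\kappa)^{3n+3}.$$

**The search.** For each $t\ge1$, fix a finite set $G_t\subseteq\bar B(0,1)$ such that every point of $\bar B(0,1)$ is within $1/t$ of $G_t$. The search queries all points of $x+rG_t$ and returns one of least value, denoted by $S(x,r,t)$.

**The test.** A pair $(x,r)$ *passes* if $h(S(x,r,\kappa))\ge h(x)-r/\kappa$. Otherwise it *fails*, and then $\varphi(x)>r/\kappa$.

**The cycle.** Let $x$ be a queried point and $r>0$. We work in $\mathbb R^n\times\mathbb R$, with $e:=(0,1)$. Put
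$$t_0:=h(x)-2r,\qquad z_0:=(x,t_0),\qquad W_0:=\{0\}.$$
Given $z_i=(y_i,t_i)$ and the subspace $W_i$, proceed as follows.

1. Obtain $h(y_i)$ and $v_i\in\partial h(y_i)$. Put $w_i:=(v_i,-1)$, and let $\bar w_i$ be its orthogonal projection onto $W_i^\perp$. If $\|\bar w_i\|<\gamma$, stop with the output $Z(x,r):=y_i$.
2. Otherwise, put $W_{i+1}:=W_i+\mathbb Rw_i$ and
$$z_i'=(y_i',t_i'):=z_i-(h(y_i)-t_i)\frac{\bar w_i}{\|\bar w_i\|^2}.$$
3. Let $e_i$ be the projection of $e$ onto $W_{i+1}^\perp$. Put $z_{i+1}:=z_i'+(t_0-t_i')e_i/\|e_i\|^2$ if $\|e_i\|\ge\gamma$, and $z_{i+1}:=z_i'$ otherwise.

The cycle *breaks down* if some $y_i$ lies outside $\bar B(x,\Lambda r)$; that point is not queried. Without a breakdown, it stops at an index $k\le n+1$, after at most $k$ new calls.

Consider the affine functions
$$F_i(y,t):=h(y_i)+\langle v_i,y-y_i\rangle-t,$$
whose gradients are the $w_i$. Step 2 makes $F_i$ vanish without changing $F_0,\dots,F_{i-1}$, and step 3 changes none of $F_0,\dots,F_i$. Therefore,
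$$F_i(z_k)=0\ \text{ for }i<k,\qquad\text{and}\qquad t_k=t_0\ \text{ or }\ \|e_{k-1}\|<\gamma.\tag{2.2}$$

**Lemma 2.1.** *If $h$ is $\kappa$-Lipschitz on $\bar B(x,\Lambda r)$, the cycle does not break down.*

*Proof.* Put $D_i:=\|z_i-z_0\|+2r$. As long as $y_i$ is in the ball, we have $|h(y_i)-t_i|\le2\kappa D_i$. Hence
$$D_{i+1}\le(1+1/\gamma)(1+2\kappa/\gamma)D_i\le(7\kappa)^3D_i.$$
Since $D_0=2r$, induction gives $D_i\le\Lambda r$ throughout the cycle. $\square$

The next two lemmas show that the cycle is accurate and the test is reliable at points $y$ whose distance from a fixed minimizer is controlled by $\varphi(y)$. In both, we assume (W), and that $h$ is semismooth at $x^*\in C$ with exponent $q$.

**Lemma 2.2.** *There are $c,\bar r>0$, independent of $\kappa$, with the following property. If $\kappa\Lambda r\le\bar r$, $\varphi(x)\le2r$, and the cycle returns a point $y=Z(x,r)$ with*
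$$\|y-x^*\|\le2\kappa\varphi(y),\tag{2.3}$$
*then $\varphi(y)\le c(\kappa\Lambda)^{q+1}r^q$.*

*Proof.* For small $\bar r$, (W) gives $\operatorname{dist}(x,C)\le2r/a$ and $\bar B(x,\Lambda r)\subseteq U$. Thus $\|w_i\|\le V:=2L$ and $\varphi(y)\le2L\Lambda r$. By (2.3), $\|y_i-x^*\|\le6L\kappa\Lambda r$ for all $i\le k$. Put $z^*:=(x^*,h^*)$. For small $\bar r$, (1.1) yields
$$|F_i(z^*)|\le\delta:=M(6L\kappa\Lambda r)^q\qquad(0\le i\le k).$$

Let $u:=z_k-z^*$, and let $P_i$ be the norm of the projection of $u$ onto $W_i$. For $i<k$, (2.2) gives $|\langle w_i,u\rangle|\le\delta$, and so $|\langle\bar w_i,u\rangle|\le\delta+VP_i$. Consequently,
$$P_{i+1}+\delta\le P_i+\delta+\frac{\delta+VP_i}{\gamma}\le\Big(1+\frac V\gamma\Big)(P_i+\delta).$$
Since $P_0=0$, we obtain
$$V(P_k+\delta)\le E:=V(13\kappa V)^{n+1}\delta.$$

Put $s:=t_k-h^*=\langle e,u\rangle$. The stopping rule gives
$$\varphi(y)-s=F_k(z_k)\le\langle w_k,u\rangle+\delta\le\gamma\|u\|+E.$$
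If $t_k=t_0$, then $s\le0$, because $\varphi(x)\le2r$. Otherwise, (2.2) gives $s\le\gamma\|u\|+P_k$. In both cases, $\max\{s,0\}\le\gamma\|u\|+E$. Moreover, $\|u\|\le2\kappa(\varphi(y)+|s|)$ by (2.3). It follows that
$$\varphi(y)+|s|=\varphi(y)-s+2\max\{s,0\}\le3\gamma\|u\|+3E\le\tfrac12(\varphi(y)+|s|)+3E.$$
Hence $\varphi(y)\le6E$, which proves the assertion since $\kappa^{n+1}\le\Lambda$. $\square$

**Lemma 2.3.** *Let $K>0$. There is a neighborhood of $x^*$ such that $(y,r)$ fails the test whenever $y$ lies in this neighborhood, $\kappa>16KL^2$, $0<r<\varphi(y)$ and $\|y-x^*\|\le K\varphi(y)$.*

*Proof.* For $y$ near $x^*$, we have $r<L\|y-x^*\|$ and $\bar B(y,r)\subseteq U$. Let $y'\in[y,x^*]$ be the point at distance $r/(2L)$ from $y$. Lebourg's theorem and (1.1) provide $w\in[y,y']$ and $v\in\partial h(w)$ with
$$h(y)-h(y')=\frac r{2L}\,\frac{\langle v,w-x^*\rangle}{\|w-x^*\|}\ge\frac r{2L}\Big(\frac{\varphi(w)}{\|w-x^*\|}-M\|w-x^*\|^{q-1}\Big).$$
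Here
$$\varphi(w)\ge\varphi(y)-\frac r2\ge\frac{\varphi(y)}2\ge\frac{\|w-x^*\|}{2K}.$$
Thus $h(y)-h(y')\ge r/(8KL)$ if $y$ is close enough to $x^*$. The search queries a point within $r/\kappa$ of $y'$, so it finds a decrease of at least $r/(8KL)-Lr/\kappa>r/\kappa$. $\square$

**The algorithm.** To *claim* a pair $(x,r)$ is to record the assertion $\varphi(x)\le r$. The claim is *refuted* once a value below $h(x)-r$ has been observed.

The algorithm runs in epochs $\kappa=1,2,\dots$. An epoch ends immediately when one of its claims is refuted or one of its cycles breaks down.

At the *start of epoch $\kappa$*, let $\sigma$ be the least radius claimed so far, and let $R$ be $\kappa$ plus the largest norm of a queried point. For $\kappa=1$, take $\sigma=R=1$. Put
$$\rho_\kappa:=\min\{2^{-\kappa},\sigma^2/9\}.$$
Perform the search $S(0,R,\kappa R/\rho_\kappa)$, and let $m$ be the least value observed so far. The *witness* of epoch $\kappa-1$ is the point of its earliest claim that is now refuted, or $0$ if there is no such claim. Among all queried points of value at most $m+\rho_\kappa/2$, choose a point $x^\kappa$ nearest to the witness. Claim $(x^\kappa,\rho_\kappa)$ and make it the *current pair*.

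A *block* of length $i$ and exponent $p$ updates the current pair $(x_0,r_0)$ as follows.

- **(B1)** Compute $x_j:=Z(x_{j-1},r_{j-1})$ and $r_j:=r_{j-1}^p$ for $j=1,\dots,i$. If $(x_i,r_i)$ passes the test, claim it and make it current. The block is then *successful* and ends.
- **(B2)** Otherwise, find the least $j\ge1$ for which $(x_j,r_j)$ fails the test. If $j>1$, claim $(x_{j-1},r_{j-1})$. Put $y:=x_j$.
- **(B3)** Claim $(x',r'):=(y,r_{j-1}^\theta)$. While $r'>r_j/\kappa$, replace $(x',r')$ by $(Z(x',r'),(r')^\theta)$ and claim the new pair.
- **(B4)** Put $\Delta:=\max\{h(y)-h(x'),r_j/\kappa\}$. Claim the pair
$$\big(S(y,\kappa\Delta,6\kappa^2\Lambda),\ \Delta/(6\Lambda)\big)$$
and make it current.

The only purpose of (B3) is to estimate $\varphi(y)$. Step (B4) then returns to $y$ and restarts at that scale.

After its start, an epoch consists of *rounds* $i=1,2,\dots$. In round $i$, query the $i$-th point of a fixed dense sequence in $\mathbb R^n$, put $p:=1+1/\kappa+i$, and run $i^3$ blocks of length $i$. After each unsuccessful block, replace $p$ by $\max\{p-1/i,1+1/\kappa\}$.

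*Proof of Theorem 2.2.* **Step 1: Localization.** The radii of the pairs in epoch $\kappa$ are at most $2^{-\kappa}$, and the exponents are at least $1+1/\kappa$. Each exponentiation therefore at least halves the radius. If (B4) is reached, the claim on $y$ has not been refuted, so $\Delta\le r_{j-1}$.

Hence a block that starts from $(x,r)$ queries only points of $\bar B(x,3\Lambda r)$ and, if completed, at least halves the current radius. Summing a geometric series, we obtain:
$$\text{once }(x,r)\text{ is current, all later blocks of the epoch stay in }\bar B(x,6\Lambda r).\tag{2.4}$$

**Step 2: There are finitely many epochs.** Assume the contrary. All statements in this step concern sufficiently large $\kappa$. Note that $\Lambda$ is a polynomial in $\kappa$, whereas $\rho_\kappa\le2^{-\kappa}$.

The initial search queries a point within $\rho_\kappa/\kappa$ of $C$. Thus $m\le h^*+\rho_\kappa/2$, the initial claim is true, and $\operatorname{dist}(x^\kappa,C)\le\rho_\kappa/a$. By (2.4) and Lemma 2.1, no cycle breaks down. So the epoch ends with a refutation, and its witness $y^\kappa$ belongs to a claim $(y^\kappa,\sigma_\kappa)$ with
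$$\varphi(y^\kappa)>\sigma_\kappa\ge3\sqrt{\rho_{\kappa+1}}.\tag{2.5}$$
Every earlier claim $(x,r)$ of this epoch survives the initial search of epoch $\kappa+1$. It therefore satisfies
$$\varphi(x)\le r+\rho_{\kappa+1}/2\le2r.\tag{2.6}$$

By (2.4), $\operatorname{dist}(y^\kappa,C)\le7\Lambda\rho_\kappa$. A point of $C$ nearest to $y^\kappa$ thus lies in the ball searched at the start of epoch $\kappa+1$. The grid point closest to it has value at most $h^*+\rho_{\kappa+1}/2$, so it is a candidate for $x^{\kappa+1}$. Hence
$$\|x^{\kappa+1}-y^\kappa\|\le\operatorname{dist}(y^\kappa,C)+\rho_{\kappa+1},\qquad\|x^{\kappa+1}-x^\kappa\|\le14\Lambda\rho_\kappa\le\sqrt{\rho_\kappa}.$$
Since $\rho_{\kappa+1}\le\rho_\kappa/4$, the points $x^\kappa$ and $y^\kappa$ converge to some $x^*\in C$, and $\|x^{\kappa+1}-x^*\|\le2\sqrt{\rho_{\kappa+1}}$. Using (W) and (2.5), we get
$$\|y^\kappa-x^*\|\le\operatorname{dist}(y^\kappa,C)+3\sqrt{\rho_{\kappa+1}}\le\frac2a\,\varphi(y^\kappa).\tag{2.7}$$

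Let $q>1$ be an exponent of semismoothness at $x^*$. The false claim $(y^\kappa,\sigma_\kappa)$ is not the initial one, so three cases remain.

*It was made in (B1) or (B2).* Then it passed the test. In view of (2.5) and (2.7), this contradicts Lemma 2.3 with $K=2/a$.

*It was made in (B3).* Then $y^\kappa=Z(x,r)$ and $\sigma_\kappa=r^\theta$ for an earlier claim $(x,r)$. By (2.6) and (2.7), Lemma 2.2 applies. Since $r\le2^{-\kappa}$ and $\theta\to1$, it gives
$$\varphi(y^\kappa)\le c(\kappa\Lambda)^{q+1}r^q\le r^\theta,$$
contrary to (2.5).

*It was made in (B4).* In the notation of that step, (2.6) gives
$$\varphi(y)\le\Delta+\varphi(x')\le3\Delta.$$
By (W), the ball $\bar B(y,\kappa\Delta)$ meets $C$. The search queries a point within $\Delta/(6\kappa\Lambda)=\sigma_\kappa/\kappa$ of $C$. Thus $\varphi(y^\kappa)\le L\sigma_\kappa/\kappa\le\sigma_\kappa$, again contrary to (2.5).

**Step 3: The exponents in the last epoch.** From now on, $\kappa$ is the number of the last epoch. We do not assume that it is large. All claims of this epoch are true, since the dense sequence would eventually refute a false one. By Step 1, the current radii tend to zero, and the points queried in blocks converge to a point $x^*$. Since the claims are true, $x^*\in C$. Let $q$ be an exponent of semismoothness at $x^*$, and put $q':=\max\{q,\theta\}$.

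Consider an unsuccessful block in a late round $i$, and write $r:=r_{j-1}$. The failed test shows that $\varphi(y)>r^p/\kappa$, and hence $\Delta\le\varphi(y)$. Applying (2.4) to the pair produced in (B4), we find
$$\|y-x^*\|\le\kappa\Delta+\Delta\le2\kappa\varphi(y).$$
The pair $(x_{j-1},r)$ has been claimed, so Lemma 2.2 applies. Together with the true claim $\varphi(y)\le r^\theta$, it yields
$$r^p/\kappa<\varphi(y)\le c'r^{q'},$$
where $c'$ does not depend on the block.

The preceding round had $(i-1)^3$ blocks, so $r\le2^{-(i-1)^3}$. For large $i$, the last display therefore implies
$$p>q'-1/i>1+1/\kappa.$$
Each unsuccessful block thus lowers $p$ by exactly $1/i$. Consequently, a late round has at most $i^2$ unsuccessful blocks, and $p>q-2/i$ throughout it. During round $i$, the quantity $\log_q\log(1/r)$, formed with the current radius, increases by at least
$$(i^3-i^2)\,i\,\log_q(q-2/i)=i^4-O(i^3).\tag{2.8}$$

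**Step 4: Counting the calls.** The span $H$ of $\partial h(x^*)\times\{-1\}$ has dimension $d+1$. By upper semicontinuity, the vectors $w_l$ occurring in late cycles are bounded and their distance from $H$ tends to zero. If a cycle stops at an index $k\ge d+2$, the Gram determinant of $w_0,\dots,w_{d+1}$ is at least $\gamma^{2d+4}$. This can happen only finitely often. Thus every late cycle costs at most $d+1$ calls.

As $\kappa$ is fixed, a test or a search in (B4) costs $O(1)$ calls. Step (B3) uses $O(\log i)$ cycles, since $r_j/\kappa\ge r_{j-1}^{p+1}$ and $p\le i+2$. A successful block therefore costs at most $(d+1)i+O(1)$ calls, and an unsuccessful one $O(i)$. Round $i$ costs at most $(d+1)i^4+O(i^3)$ calls.

By the end of round $I$, the algorithm has made at most $(d+1)I^5/5+O(I^4)$ calls. By (2.8), its current pair $(x,r)$ then satisfies
$$\varphi(x)\le r,\qquad\log_q\log(1/r)\ge I^5/5-O(I^4).$$
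Taking $I=(5\log_q\log(1/\varepsilon))^{1/5}+O(1)$ proves (2.1).

**Step 5: Known optimal value.** Start each cycle with $t_0:=\max\{h^*,h(x)-2r\}$ and $W_0:=\mathbb Re$. Then $t_i=t_0$ for all $i$. Lemma 2.1 is unchanged, because $|h(x)-t_0|\le2r$. In Lemma 2.2 we have $t_0=h^*$, so $s=P_0=0$ and the proof applies. Finally, $e\in H$ because $0\in\partial h(x^*)$. The Gram determinant of $e,w_0,\dots,w_d$ shows, as in Step 4, that late cycles cost at most $d$ calls. The rest of the proof is the same. $\square$

For convex composite functions, semismoothness can be checked on the outer function.

**Proposition 2.1.** *Let $Y$ be a Banach space and $q\in\,]1,2]$. Let $f:\mathbb R^n\to Y$ have a locally $(q-1)$-Hölder derivative, and let $g:Y\to\mathbb R$ be convex and continuous. Suppose that, for $p^*:=f(x^*)$,*
$$\sup_{\lambda\in\partial g(p)}|g(p)+\lambda(p^*-p)-g(p^*)|=O(\|p-p^*\|^q)\quad\text{as }p\to p^*.\tag{2.9}$$
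*Then $h=g\circ f$ is semismooth at $x^*$ with exponent $q$, and $\dim\partial h(x^*)\le\operatorname{rank}f'(x^*)$.*

*Proof.* The chain rule [13, Theorem 2.3.10] gives $\partial h(y)=\partial g(f(y))\circ f'(y)$, which implies the dimension bound. For $v=\lambda\circ f'(y)$ and $p=f(y)$, the expressions inside the absolute values in (1.1) and (2.9) differ by
$$\lambda\big(f(y)+f'(y)(x^*-y)-f(x^*)\big).$$
This is $O(\|y-x^*\|^q)$, since $\partial g$ is locally bounded. Also, $\|p-p^*\|=O(\|y-x^*\|)$. $\square$

**Remark 2.1.** The left side of (2.9) vanishes near $p^*$ if $g(p^*+\cdot)-g(p^*)$ agrees with a sublinear function near zero. This covers all finite polyhedral $g$, and all norms at $p^*=0$. Condition (2.9) also holds with $q=2$ for the largest eigenvalue of a symmetric matrix [14].

We now show that the leading constants in Theorem 2.2 cannot be improved.

**Theorem 2.3.** *Let $1\le d\le n$ and $q>1$, and let a possibly randomized algorithm be given. In each case below, there are continuously differentiable functions $f_i$ on $\mathbb R^n$ and a subgradient oracle for $h$ such that the stated bound holds almost surely as $\varepsilon\to0$.*

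*(a) For $h=\max\{f_1,\dots,f_{d+1}\}$,*
$$N(\varepsilon)\ge(d+1)\log_q\log(1/\varepsilon)-O(1).$$
*If $q=2$, the $f_i$ are convex and twice continuously differentiable.*

*(b) For $h=\max\{|f_1|,\dots,|f_d|\}$, with $h^*=0$,*
$$N(\varepsilon)\ge d\log_q\log(1/\varepsilon)-O(1).$$

*In both cases, $h$ is $2$-Lipschitz and $\varphi\ge\operatorname{dist}(\cdot,C)/(2d)$ on $\mathbb R^n$. At every minimizer, $h$ is semismooth with exponent $q$ and $\partial h$ has dimension $d$. The terms $O(1)$ may depend on the seed.*

*Proof.* We construct $h$ on $\mathbb R^d$. For $n>d$, compose it with the coordinate projection and apply the argument to the projected queries.

**Step 1: Construction.** In case (a), put $\nu:=d+1$ and $\lambda:=d/(d+1)$. Let $u_1,\dots,u_\nu$ be the unit vertices of a regular simplex centered at zero. In case (b), put $\nu:=d$ and $\lambda:=1$, and take the standard basis. Define $\xi(b):=\lambda\sum_ib_iu_i$ for $b\in\mathbb R^\nu$.

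In case (a), $\langle u_i,\xi(b)\rangle-b_i$ is independent of $i$, and $\max_i\langle u_i,x\rangle\ge\|x\|/d$. In case (b), $\langle u_i,\xi(b)\rangle-b_i=0$, and $\max_i|\langle u_i,x\rangle|\ge\|x\|/d$.

For a small $\eta\in\,]0,1/(8\nu)]$, put
$$\eta_j:=2^{-j}\eta,\qquad\delta_0:=\eta,\qquad s_j:=\eta_j\delta_j,\qquad\delta_{j+1}:=\eta_js_j^q.$$
Choose independent vectors $b^j$, uniformly distributed in $[-\delta_j,\delta_j]^\nu$. Set
$$\xi_j:=\xi(b^0+\dots+b^j),\qquad B_j:=B(\xi_j,s_j),\qquad x^*:=\lim_j\xi_j.$$
Then $B_{j+1}\subseteq B_j\subseteq B(0,1)$ and $\|x^*-\xi_j\|\le2\nu\delta_{j+1}\le s_j/4$.

Fix a smooth function $\chi$, compactly supported in $B(0,1)$, that equals $1$ on $\bar B(0,1/2)$. Define
$$\beta_i(x):=b_i^0+\sum_{j\ge0}b_i^{j+1}\chi\Big(\frac{x-\xi_j}{s_j}\Big),\qquad f_i(x):=\langle u_i,x\rangle-\beta_i(x)+\mu\sqrt{1+\|x\|^2}.$$
Here $\mu:=1/(4d)$ in case (a) with $q=2$, and $\mu:=0$ otherwise.

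**Step 2: Properties of $h$.** The gradient of the $j$-th summand has norm at most $\|\nabla\chi\|_\infty\eta_js_j^{q-1}$ and vanishes on $B(x^*,s_j/4)$. Hence $\beta_i$ is continuously differentiable and
$$\|\nabla\beta_i(x)\|=O(\|x-x^*\|^{q-1}).\tag{2.10}$$
For small $\eta$, it is $1/(4d)$-Lipschitz, so $h$ is $2$-Lipschitz.

If $q=2$, the Hessian of the $j$-th summand has norm at most $\|\nabla^2\chi\|_\infty\eta_j$, so $\beta_i$ is twice continuously differentiable. It is constant outside the unit ball, and on that ball the Hessian of $\sqrt{1+\|x\|^2}$ is at least $1/3$ times the identity. Thus the $f_i$ in case (a) are convex for small $\eta$.

All the values $f_i(x^*)$ coincide, and they vanish in case (b). Therefore,
$$h(x)-h(x^*)\ge\Big(\frac1d-\frac1{4d}-\mu\Big)\|x-x^*\|\ge\frac{\|x-x^*\|}{2d}.$$
In particular, $\partial h(x^*)$ contains a ball of $\mathbb R^d$. Every subgradient of $h$ is a convex combination of gradients of active pieces, so (2.10) gives (1.1).

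**Step 3: Information revealed by the oracle.** Let the oracle select the least index $i$ attaining the maximum. It returns $\nabla f_i(x)$, multiplied by $-1$ in case (b) if $f_i(x)<0$. Outside $B_j$, the functions $f_i$ and $\nabla f_i$ depend only on $b^0,\dots,b^{j-1}$ and on the single coordinate $b_i^j$.

Let $T_j$ be the index of the first query in $B_j$, or $\infty$ if there is none. Then $T_{j-1}\le T_j$. Condition on the seed and on $b^0,\dots,b^{j-1}$. This determines $T_{j-1}$, which we suppose finite, and all queries up to and including that index.

Suppose that $T_j=T_{j-1}+l$ with $0\le l<\nu$. Let $\pi=(i_1,\dots,i_l)$ list the indices selected at the calls $T_{j-1},\dots,T_j-1$. Then query $T_j$ equals
$$Q_\pi(b^j_{i_1},\dots,b^j_{i_l}),$$
where the Borel function $Q_\pi$ is obtained by simulating the algorithm with the prescribed indices, using only the summands of $\beta_i$ with index less than $j$.

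For a fixed $\pi$, some index $i$ does not occur in it. Varying $b_i^j$ leaves $Q_\pi$ unchanged and moves $\xi_j$ along a line with speed $\lambda\ge1/2$. The probability that $Q_\pi\in B_j$ is therefore at most $4s_j/(2\delta_j)=2\eta_j$. There are at most $\nu^\nu$ lists, so
$$\mathbb P\big(T_{j-1}<\infty,\ T_j<T_{j-1}+\nu\big)\le2\nu^\nu\eta_j.$$
By the Borel–Cantelli lemma, $T_j\ge\nu j-O(1)$ almost surely. By Fubini's theorem, we can fix the sequence $(b^j)$ so that this holds for almost every seed.

Outside $B_j$, we have $\varphi>s_j/(4d)$. The recursion $s_{j+1}=\eta_j\eta_{j+1}s_j^q$ gives $\log(4d/s_j)\le c\,q^j$ for some $c>0$. For small $\varepsilon$, take the largest $j$ with $c\,q^j\le\log(1/\varepsilon)$. Then
$$N(\varepsilon)\ge T_j\ge\nu\log_q\log(1/\varepsilon)-O(1).\qquad\square$$

**Remark 2.2.** Linear growth in Theorem 2.2 cannot be replaced by growth of any order $q>1$. This follows from the classical bisection argument. Given a deterministic algorithm on $\mathbb R$, put $s_j:=\eta^j$, $\xi_0:=0$ and $\xi_{j+1}:=\xi_j+b_{j+1}$, where $b_{j+1}=\pm2s_{j+1}$. Let
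$$f(x):=x-\sum_{j\ge0}b_{j+1}\chi\big((x-\xi_j)/s_j\big),\qquad h:=|f|^q.$$
Choose the signs successively so that query $j+1$ lies outside $B(\xi_{j+1},s_{j+1})$. For small $\eta$, these intervals are nested and later choices do not alter earlier answers. The derivatives of the summands have disjoint supports, so $|f'-1|\le1/2$ away from the zero $x^*=\lim\xi_j$ of $f$. Thus $h$ is comparable to $|x-x^*|^q$ and satisfies (1.1). The first $j$ queries have values at least $(s_j/4)^q$, so $N(\varepsilon)$ is at least a positive multiple of $\log(1/\varepsilon)$.

## 3. AN APPLICATION IN VECTOR OPTIMIZATION

Let $f:\mathbb R^n\to\mathbb R^m$ be minimized over a set $A$ with respect to an ordering cone $K$. In [2, Section 3], weak sharp minima of the scalarization
$$\psi(x):=\operatorname{dist}(f(x),-K)$$
lead to a version of super efficiency for sets. For polyhedral $A$ and $K$, Theorem 2.2 bounds the cost of approaching such a set.

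**Theorem 3.1.** *Let $A\subseteq\mathbb R^n$ be a polyhedron and $K\subseteq\mathbb R^m$ a polyhedral cone. Let $f$ be $L$-Lipschitz with a locally Lipschitz derivative. Suppose that $C\subseteq A$ is nonempty and closed, and that, for some $a>0$,*
$$\psi(x)\ge\psi(y)+a\operatorname{dist}(x,C)\quad\text{for all }x\in A,\ y\in C.$$
*For $\mu>L$, apply the algorithm of Theorem 2.2 to $h:=\psi+\mu\operatorname{dist}(\cdot,A)$. Then the best queried point is within distance $\varepsilon$ of $C$ after at most*
$$(n+1+o(1))\log_2\log(1/\varepsilon)$$
*calls. If $A=\mathbb R^n$, then $n$ can be replaced by $\min\{m,n\}$.*

*Proof.* The function $\psi$ has a constant value $h^*$ on $C$. If $x'$ is the projection of $x$ onto $A$, then
$$h(x)\ge\psi(x')+(\mu-L)\|x-x'\|\ge h^*+\min\{a,\mu-L\}\operatorname{dist}(x,C).\tag{3.1}$$
Since $h$ is Lipschitz, (W) holds.

Near a point of a polyhedron, the distance to the polyhedron is a translate of the distance to its tangent cone, which is sublinear. Outside the polyhedron, the distance has a locally Lipschitz gradient. Hence Proposition 2.1 applies with $q=2$, the inner map $x\mapsto(f(x),x)$ and the outer function
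$$g(p,x):=\operatorname{dist}(p,-K)+\mu\operatorname{dist}(x,A).$$
If $A=\mathbb R^n$, we use the inner map $f$ instead and obtain $d\le\min\{m,n\}$. The assertion follows from (2.1) and (3.1). $\square$

## 4. CONCLUSIONS

For functions that satisfy (W), are semismooth with exponent $q$ at their minimizers, and have subdifferentials of dimension $d\ge1$ there, the optimal order of convergence per oracle call is $q^{1/(d+1)}$. Knowledge of the optimal value improves it to $q^{1/d}$. For $q=2$, the effect of one quadratically convergent Gauss–Newton step thus costs $d+1$ subgradients when $h^*$ is unknown, asymptotically and in the worst case.

Two questions remain. One is whether a local method for convex composite functions can attain the same leading constant with lower-order terms polynomial in the dimension. The other is the optimal order for a prescribed nonpolyhedral outer function, such as the Euclidean norm, which Theorem 2.3 does not cover.

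## REFERENCES

[1] J.V. Burke, M.C. Ferris, Weak sharp minima in mathematical programming, *SIAM J. Control Optim.* 31 (1993), 1340–1359.

[2] S. Hamann, Minimality conditions for convex composite functions and an application in vector optimization, 2021.

[3] J.V. Burke, M.C. Ferris, A Gauss–Newton method for convex composite optimization, *Math. Program.* 71 (1995), 179–194.

[4] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.* 15 (1977), 959–972.

[5] L. Qi, J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993), 353–367.

[6] J. Bolte, A. Daniilidis, A.S. Lewis, Tame functions are semismooth, *Math. Program.* 117 (2009), 5–19.

[7] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[8] A.S. Lewis, C.J.S. Wylie, A simple Newton method for local nonsmooth optimization, arXiv:1907.11742, 2019.

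[9] B. Gebken, M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236, 2026.

[10] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] R. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* 20 (1973), 327–341.

[12] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston, 1988.

[13] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[14] D. Sun, J. Sun, Strong semismoothness of eigenvalues of symmetric matrices and its application to inverse eigenvalue problems, *SIAM J. Numer. Anal.* 40 (2002), 2352–2367.
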